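# THE SINGULAR PART OF THE MULTIPLIER IN PONTRYAGIN'S PRINCIPLE FOR AUTONOMOUS ELLIPTIC PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which measures can be multipliers of a pointwise state constraint in a semilinear elliptic control problem in $\mathbb R^n$ whose data do not depend on the space variable. We assume no convexity and nothing on the shape of the contact set. The bound must be a regular value of the constraint function, and the constraint must be inactive on the boundary. Whenever Pontryagin's principle holds in qualified form, the multiplier can be chosen as the sum of a bounded function and of a measure whose Hausdorff dimension is at most the supremum of the dimensions of harmonic measures. This bound equals $n-1$ for $n\le 2$ and is always less than $n$. Under a corner condition on the Hamiltonian, satisfied when the control enters linearly or has finitely many values, we obtain the sharp bound $n-1$ in every dimension. For $n\ge2$, a smooth source term in the state equation can destroy these conclusions.

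## 1 Introduction

This paper is about the multiplier that Pontryagin's principle attaches to a pointwise state constraint. The setting is that of Bonnans [4]. Let $\Omega\subset\mathbb R^n$ be a smooth bounded open set and $K\subset\mathbb R$ a nonempty bounded set. A control is a measurable map $u:\Omega\to K$, and its state $y_u$ solves

$$-\Delta y=f(y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1}$$

The problem is

$$\min\int_\Omega L(y_u,u)\,dx\ ;\qquad g(y_u)\le M\ \text{ in }\Omega. \tag{$P_M$}$$

Throughout, $f,L,f'_y,L'_y$ are continuous on $\mathbb R^2$, $f'_y\le0$, and $g$ is of class $C^1$.

It is shown in [4] that, for almost every $M$, each solution satisfies Pontryagin's principle in qualified form (see also Bonnans and Casas [5]). The multiplier arises as a weak limit of functions bounded in $L^1$, so the proof says nothing about its local structure. In problems that can be solved by hand, it is a function plus measures on hypersurfaces or on smaller sets. Can it also have a fractal part, intermediate between a surface and a volume?

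If the data may depend on $x$, it can: the singular part is then almost arbitrary (Proposition 1). The data of [4], however, are autonomous, and we show that this is a strong restriction. The multiplier can be chosen so that its singular part has dimension at most $d_n<n$, where $d_n$ is the supremum of the dimensions of harmonic measures. The bound is $n-1$, and is sharp, if $n\le2$ or if the minimized Hamiltonian has a suitable corner. For $n\ge3$ without a corner, which is the usual situation for a quadratic control cost, we obtain only $d_n$ and do not know whether $n-1$ holds.

The reason is that autonomy singles out a *constant* threshold for the costate. Above it, the state is locally constant near each contact point, and the multiplier can be swept away. Below it, blow-ups lead to entire harmonic functions or to global solutions of the classical obstacle problem, and the latter are convex. At the threshold we are on a level set of a potential, where harmonic measure controls the multiplier.

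Let us indicate the closest earlier work. For linear-quadratic problems, Bergounioux and Kunisch [3] split the multiplier into a function and a term on the boundary of the contact set, assuming that this set is regular. Casas, Mateos and Vexler [9] give conditions under which the multiplier belongs to $H^{-1}$. This prevents concentration on very small sets, but allows singular measures of dimension $n$. We know of no earlier upper bound for the dimension of the singular part in $(P_M)$ without assumptions on the contact set.

Several of our tools are borrowed. Lemma 1 adapts an argument of Caffarelli and Friedman [8] for the biharmonic obstacle problem. A statement like Lemma 3, for the Riesz measure of a subharmonic function on its zero set, appears in [18]. Its consequence for the absolutely continuous part is also contained in Ambrosio, Ponce and Rodiac [1]. Lemma 4 is a simple form of a principle developed by Hochman [11], and Step 4 of Proposition 2 is the two-phase argument used by Kenig, Preiss and Toro [13].

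## 2 Statement of the main result

Let $H(y,u,p):=L(y,u)+pf(y,u)$. Let $\bar u$ be a feasible control with state $\bar y$. The qualified optimality system asks for a finite measure $\bar\lambda$ and a costate $\bar p\in W^{1,t}_0(\Omega)$, $1\le t<n/(n-1)$, such that

$$\bar\lambda\ge0,\qquad \operatorname{supp}\bar\lambda\subset\{g(\bar y)=M\}, \tag{2}$$

$$-\Delta\bar p=H'_y(\bar y,\bar u,\bar p)+g'(\bar y)\bar\lambda\quad\text{in }\Omega, \tag{3}$$

$$H(\bar y(x),\bar u(x),\bar p(x))=\min_{u\in K}H(\bar y(x),u,\bar p(x))\quad\text{a.e. in }\Omega. \tag{4}$$

We use only this system, and not the optimality of $\bar u$. We assume

$$M>g(0),\qquad g'(b)\neq0\ \text{ whenever } g(b)=M. \tag{5}$$

By Sard's theorem, (5) holds for almost every $M$ for which $(P_M)$ is feasible. Under (5), the contact set is a finite disjoint union of compact sets $\Gamma_b:=\{\bar y=b\}\subset\Omega$, with $g(b)=M$. To each such $b$ we associate a concave Lipschitz function and a threshold:

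$$\varphi_b(s):=\inf_{u\in K}H(b,u,s\,g'(b)),\qquad \pi_b:=\inf\{s\ ;\ (\varphi_b)'_+(s)\le0\}\in[-\infty,+\infty].$$

When $\pi_b$ is finite, it is the smallest maximum point of $\varphi_b$. It depends neither on $\Omega$ nor on $\bar u$. The *corner condition* is

$$\pi_b=\pm\infty\qquad\text{or}\qquad(\varphi_b)'_-(\pi_b)>0. \tag{6}$$

It holds whenever $\varphi_b$ is a minimum of finitely many affine functions. This is the case if $K$ is finite, or if $f$ is affine and $L$ is concave in $u$.

For a signed measure $\nu$, let $\dim\nu$ be the least Hausdorff dimension of a Borel set carrying $|\nu|$. Let $d_n$ be the supremum of $\dim\omega$ over the harmonic measures $\omega$ of all bounded domains of $\mathbb R^n$. Then $d_1=0$, and $d_2=1$ by Jones and Wolff [12]. For $n\ge3$ one has $n-1<d_n<n$, by Wolff [16] and Bourgain [6]. For quantitative bounds see [2], [17], [18].

**Theorem 1** *Assume (5), and let $\bar u$ be a feasible control for which (2)–(4) has a solution. Then there is a solution $(\bar p,\bar\lambda)$ whose Lebesgue decomposition $\bar\lambda=\theta\,dx+\lambda_\perp$ has the following properties on each $\Gamma_b$.*

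*(i) $\theta=-H'_y(b,\bar u,\bar p)/g'(b)$ a.e. on $\Gamma_b\cap\{\bar p=\pi_b\,g'(b)\}$, and $\theta=0$ a.e. on the rest of $\Gamma_b$. In particular $\theta$ is bounded.*

*(ii) $\dim(\lambda_\perp|_{\Gamma_b})\le d_n$.*

*(iii) If (6) holds, then $\dim(\lambda_\perp|_{\Gamma_b})\le n-1$.*

*If $\varphi_b$ has at most one maximum point, then every solution of (2)–(4) has these properties on $\Gamma_b$.*

By [4], for almost every $M$ the theorem applies to all solutions of $(P_M)$.

**Remark 1** The bound $n-1$ is attained. Let $\Omega$ be the unit ball, $f=u$, $K=[-1,1]$, $L=-y$ and $g=y$. Fix $\rho\in(0,1)$, and take $\bar u=1_{\{|x|>\rho\}}$ and $M=\bar y(0)$. Condition (4) forces $\bar p=0$ in $B_\rho$. Hence $\bar p$ solves $\Delta\bar p=1$ in the annulus, with zero boundary values. This gives the only solution of (2)–(4), and

$$\bar\lambda=1_{B_\rho}dx+|\partial_r\bar p(\rho^+)|\,\mathcal H^{n-1}|_{\partial B_\rho}.$$

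**Remark 2** If $\varphi_b$ has several maximum points, a choice of multiplier may be necessary. In the preceding example replace $K$ by $[0,1]$. Let $k\ge0$ be the compactly supported solution of $-\Delta k=\delta_0-1_{B_{\rho/2}}/|B_{\rho/2}|$. If $\nu\ge0$ is any singular measure on $B_{\rho/2}$ of mass at most $|B_{\rho/2}|$, then $\bar p+k*\nu$ is a costate. The singular part of its multiplier in $B_\rho$ is $\nu$.

**Remark 3** One may add to $L$ a term $\frac12(y-y_d(x))^2$ with $y_d\in L^\infty(\Omega)$. It does not affect (4) and only adds a bounded function to (3). The theorem and its proof remain valid, with $\varphi_b$ unchanged and the new term included in $H'_y$.

In contrast, the autonomy of the state equation is essential.

**Proposition 1** *Let $S\subset\Omega$ be a compact Lebesgue null set with $\Omega\setminus S$ connected, and let $\nu\ge0$ be a finite measure on $S$. There exist $h,y_d\in C^\infty(\bar\Omega)$ such that the problem*

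$$\min\frac12\int_\Omega[(y-y_d)^2+u^2]\ ;\quad-\Delta y=u+h,\quad y|_{\partial\Omega}=0,\quad0\le u\le1,\quad y\le1,$$

*has a strictly feasible control, and has $\nu$ as its only multiplier.*

For $n\ge2$, products of Cantor sets thus give singular multipliers of any dimension in $[0,n]$. Here and below, $G$ is the Green operator of $-\Delta$ in $\Omega$.

**Proof** Choose $\bar y\in C^\infty(\bar\Omega)$, zero on $\partial\Omega$, with $\bar y\le1$ and $\{\bar y=1\}=S$. Choose $\bar u,\chi\in C_c^\infty(\Omega\setminus S)$ with $0\le\bar u\le1/2$, $\bar u\not\equiv0$, $0\le\chi\le1$, and $\chi=1$ on $\operatorname{supp}\bar u$. Put $\bar p:=(1-\chi)G\nu-\bar u$. Then $\bar u$ is the projection of $-\bar p$ on $[0,1]$, and $-\Delta\bar p=\nu+\psi$ with $\psi\in C_c^\infty(\Omega)$.

With $h:=-\Delta\bar y-\bar u$ and $y_d:=\bar y-\psi$, the optimality system holds. By strict convexity $\bar u$ is the only solution. The control $0$ is strictly feasible, since $G\bar u>0$ in $\Omega$.

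Any other costate equals $-\bar u$ where $\bar u>0$. Its difference with $\bar p$ is harmonic in $\Omega\setminus S$ and vanishes on a nonempty open set. The two costates therefore agree a.e., and the multipliers coincide. □

## 3 The costate on the contact set

Fix a solution of (2)–(4) and one set $\Gamma_b$. With $\gamma=g'(b)$, the change of variables $(y,p,f)\to(\gamma y,p/\gamma,\gamma f)$ preserves $H$, $\bar\lambda$, $\varphi_b$ and the hypotheses. We may thus assume $g'(b)=1$. We drop the bars and the index $b$, and put

$$v:=b-y,\quad F:=f(y,u),\quad c:=-f'_y(y,u)\ge0,\quad\ell:=L'_y(y,u),\quad\mu:=\lambda|_\Gamma.$$

The functions $F,c,\ell$ are bounded, and $v\in W^{2,t}(\Omega)$ for all finite $t$. In a small open neighbourhood $N\subset\subset\Omega$ of $\Gamma$ we have

$$v\ge0,\qquad\{v=0\}=\Gamma,\qquad\Delta v=F,\qquad-\Delta p+cp=\ell+\mu. \tag{7}$$

On bounded sets, $f$ and $L$ are Lipschitz in $y$, uniformly in $u$. Hence

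$$\varphi(s)\le H(y,u,p)+F(s-p)+C(1+|s|)v,$$

while (4) gives $H(y,u,p)\le\varphi(p)+C(1+|p|)v$. Consequently, at almost every point of $N$,

$$\varphi(s)\le\varphi(p)+F\,(s-p)+C(1+|s|+|p|)\,v\qquad\text{for all }s\in\mathbb R. \tag{8}$$

We need pointwise values of $p$. Call $q\in L^1(N)$ a *supersolution* if $-\Delta q+cq\ge\ell$ in $N$. Kato's inequality [15, Chapter 6] then gives, for every real $s$,

$$-\Delta\min(q,s)\ge(\ell-cq)1_{\{q<s\}}\ge-C_s, \tag{9}$$

with $C_s$ independent of $q$. So $\min(q,s)$ is superharmonic up to a polynomial. It therefore has a lower semicontinuous representative for which every point is a Lebesgue point. We identify $q$ with the increasing limit of these representatives as $s\to\infty$. Then $q:N\to(-\infty,+\infty]$ is lower semicontinuous and equals its Lebesgue value wherever the latter exists. An inequality that holds a.e. between two supersolutions holds everywhere.

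**Lemma 1** *The set $O:=\Gamma\cap\{p>\pi\}$ is open. At almost every $x\in\Gamma$, the number $p(x)$ maximizes $\varphi$, and $u(x)$ minimizes $H(b,\cdot,s)$ over $K$ for every maximum point $s$ of $\varphi$. If $\varphi$ has at most one maximum point, then $O$ is empty.*

**Proof** Let $x_0\in O$. Choose real numbers $\pi<s<s'<p(x_0)$ and a ball around $x_0$ on which $p>s'$. As $\varphi$ is nonincreasing on $[s,\infty)$, (8) gives there

$$\Delta v=F\le C\,\frac{1+|s|+|p|}{p-s}\,v\le C'v.$$

By the strong maximum principle $v=0$ in the ball. Hence $O$ is open.

Almost everywhere on $\Gamma$ we have $F=\Delta v=0$. There (8) shows that $p$ maximizes $\varphi$. Moreover $H(b,u,s)=H(b,u,p)=\max\varphi$ for all $s$, which proves the second assertion.

If $O$ is nonempty, it has positive measure, so $\varphi$ has a maximum point $s_0>\pi$. Since $\varphi$ is nonincreasing on $(\pi,\infty)$, all points of $(\pi,s_0]$ are then maximum points. □

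**Lemma 2** *By changing $p$ only in $O$ and $\lambda$ only on $\Gamma$, one obtains a solution of (2)–(4) such that*

$$\mu(\{p>\pi\})=0. \tag{10}$$

**Proof** Let $\mathcal S$ be the set of supersolutions $q$ with $q=p$ a.e. in $N\setminus O$ and $\pi\le q\le p$ a.e. in $O$. It contains $p$. For $q\in\mathcal S$, the measure $\mu_q:=-\Delta q+cq-\ell\ge0$ is supported in $\Gamma$, hence finite.

Extend $q$ by $p$ outside $N$. The function $p-q$ has compact support and its Laplacian is a finite measure, so $q$ has the regularity of a costate. Almost everywhere in $O$, $q$ is a maximum point of $\varphi$. By Lemma 1, the pair $(q,\lambda-\mu+\mu_q)$ therefore solves (2)–(4).

From $-\Delta(p-q)\le\mu$ we get $0\le p-q\le G\mu$. Thus the closed convex set $\mathcal S$ is weakly compact in $L^1(N)$. Let $q$ minimize $\int_Nq$ over $\mathcal S$.

Let $x_0\in\Gamma$ with $q(x_0)>\pi$. Then $x_0\in O$. Choose real numbers $\pi<s<s'<q(x_0)$, and a ball $B=B(x_0,r)\subset\subset O$ such that $q>s'$ on $\bar B$ and $C_{s'}r^2\le s'-s$. Let $z\ge0$ solve

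$$-\Delta z+cz=\mu_q|_{B(x_0,r/2)}\ \text{ in }B,\qquad z=0\ \text{ on }\partial B,$$

and extend it by zero. Then $-\Delta z+cz\le\mu_q$ in $N$, so $q-z$ is a supersolution. It exceeds $s'$ near $\partial B$. By (9) and the maximum principle, $q-z\ge s'-C_{s'}r^2\ge s$ in $B$.

Hence $q-z\in\mathcal S$, and minimality gives $z=0$. So $\mu_q$ vanishes near $x_0$, which proves (10) for the new pair. □

We next consider the level sets of $p$. Write (3) as $p=G\sigma_0$, where $\sigma_0:=g'(y)\lambda+H'_y\,dx$, and let

$$P:=\{G|\sigma_0|=+\infty\}.$$

This set is polar. Its dimension is at most $n-2$ if $n\ge2$, and it is empty if $n=1$. Each $x\in N\setminus P$ is a Lebesgue point of both $G\sigma_0^+$ and $G\sigma_0^-$. It is therefore a Lebesgue point of $p$, and $p(x)=G\sigma_0(x)$ is finite.

**Lemma 3** *For $s\in\mathbb R$ let $Z_s:=\{x\in\Gamma\setminus P\ ;\ p(x)=s\}$. The restriction of $\mu+H'_y\,dx$ to $Z_s$ has dimension at most $d_n$.*

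**Proof** We recall some classical facts on balayage [10, Part 1], which are elementary for $n=1$. Let $E\subset\Omega$ be compact and let $\nu\ge0$ be a finite measure on $\Omega$. The swept measure $\nu^E$ has as its potential the regularized reduction of $G\nu$ on $E$. It thus depends only on the values of $G\nu$ on $E$. If these values are finite, $\nu$ does not charge the polar set of irregular points of $E$, and

$$\nu^E=\nu|_E+\int_{\Omega\setminus E}\omega^x|_E\,d\nu(x). \tag{11}$$

Here $\omega^x$ is the harmonic measure, with pole $x$, of the component of $\Omega\setminus E$ containing $x$.

Take $\eta\in C_c^\infty(\Omega)$ equal to $1$ near $\Gamma$, and put $\sigma:=\sigma_0+s\Delta\eta\,dx$. Then $G\sigma=p-s\eta$, and $\sigma=\mu+H'_y\,dx$ on $\Gamma$. If $E\subset Z_s$ is compact, the potentials $G\sigma^+$ and $G\sigma^-$ are finite and equal on $E$. Therefore $(\sigma^+)^E=(\sigma^-)^E$, and (11) gives

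$$\sigma|_E=-\int_{\Omega\setminus E}\omega^x|_E\,d\sigma(x).$$

The set $\Omega\setminus E$ has countably many components. Within each of them, the measures $\omega^x$ have the same null sets, by Harnack's inequality. So one Borel set of dimension at most $d_n$ carries all the $\omega^x$, and hence carries $\sigma|_E$. We conclude by exhausting $Z_s$, up to a $|\sigma|$-null set, by countably many compact sets. □

## 4 Blow-up of the optimality system

Let $\mu\ge0$ be a finite measure on $\mathbb R^n$ and $x\in\operatorname{supp}\mu$. A *blow-up* of $\mu$ at $x$ is a Radon measure $\mu_\infty$ which is the vague limit of a sequence

$$\mu_k:=\frac{\mu(x+r_k\,\cdot)}{\mu(B(x,r_k))},\qquad r_k\to0. \tag{12}$$

Such a sequence is bounded on each ball. The next lemma holds for any $\mu$, without a doubling assumption.

**Lemma 4** *Let $E\subset\operatorname{supp}\mu$ be a Borel set and $d\ge0$. Suppose that every blow-up of $\mu$ at every point of $E$ has a support of Hausdorff dimension at most $d$. Then $\dim(\mu|_E)\le d$.*

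**Proof** Put $m_j(x):=\mu(B(x,2^{-j}))$ for $j\in\mathbb Z$. Partition $\mathbb R^n$ into congruent cubes of diameter $2^{-j-1}$. The cube containing $x$ lies in $B(x,2^{-j})$. For $i\ge0$, the $2^{i-j}$-neighbourhoods of the cubes overlap at most $C2^{ni}$ times. Summing over the cubes we obtain

$$\int\frac{m_{j-i}}{m_j}\,d\mu\le C2^{ni}, \tag{13}$$

and, for every Borel set $S$ and $\varepsilon>0$,

$$\mu\{x\in S\ ;\ \mu(S\cap B(x,2^{-j}))<\varepsilon m_j(x)\}\le C\varepsilon. \tag{14}$$

By the Vitali covering lemma, the set where $\sup_{j\ge0}2^{tj}m_j=\infty$ for all $t>d$ has dimension at most $d$. So, if the conclusion fails, there are $t'>t>d$, a constant $C_0$ and a Borel set $A\subset E$ with $\mu(A)>0$ on which

$$m_0\ge1/C_0,\qquad m_j\le C_02^{-t'j}\quad(j\ge0).$$

On $A$ define $R_j:=\max_{i\ge j}2^{ti}m_i$, and let $A_j:=\{x\in A\ ;\ R_j=2^{tj}m_j\}$. Outside $A_j$ we have $R_j=R_{j+1}$. On $A_j$,

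$$\log(R_j/R_{j+1})\le\log(m_j/m_{j+1})\le(m_j/m_{j+1})^{1/2}.$$

Sum over $0\le j<J$ and integrate over $A$. The Cauchy–Schwarz inequality and (13) give

$$\mu(A)\,[(t'-t)J\log2-2\log C_0]\le C\sum_{j<J}\mu(A_j)^{1/2}.$$

Hence, for some $\delta>0$, we have $\mu(A_j)\ge2\delta$ for infinitely many $j$.

By (13), Markov's inequality and (14), we can fix $\Lambda$ large and $\varepsilon$ small so that, for each of these $j$, the points $x\in A_j$ satisfying

$$m_{j-i}(x)\le\Lambda4^{ni}m_j(x)\ \text{ for all }i\ge1,\qquad\mu(A_j\cap B(x,2^{-j}))\ge\varepsilon m_j(x) \tag{15}$$

form a set of measure at least $\delta$. Since $\mu$ is finite, some $x\in E$ satisfies (15) for infinitely many $j$. Along a subsequence of the corresponding radii $2^{-j}$, the measures (12) converge to a blow-up $\mu_\infty$.

Rescale the restrictions of $\mu$ to $A_j\cap B(x,2^{-j})$ with the same normalization. A subsequence converges to a measure $\nu\le\mu_\infty$ of mass at least $\varepsilon$. For $z\in A_j\cap B(x,2^{-j})$ and $i\ge0$,

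$$m_{j+i}(z)\le2^{-ti}m_j(z)\le2^{-ti}m_{j-1}(x)\le\Lambda4^n2^{-ti}m_j(x).$$

Thus $\nu(B)\le C\rho^t$ for every ball $B$ of radius $\rho$. By the mass distribution principle, the support of $\mu_\infty$ has dimension at least $t>d$, a contradiction. □

We return to the measure $\mu$ of (7), and denote its singular part by $\mu_\perp$. We shall use Caffarelli's theorem on global solutions of the obstacle problem [7]: if $U\ge0$ is of class $C^1$ on $\mathbb R^n$, $U(0)=0$, and $\Delta U=\kappa1_{\{U>0\}}$ for a constant $\kappa>0$, then $U$ is convex.

**Proposition 2** *Let $E:=\{x\in\Gamma\setminus P\ ;\ \varphi'_-(p(x))>0\}$. Then $\dim(\mu_\perp|_E)\le n-1$.*

**Proof** *Step 1: choice of the point.* For every real $s$, the distribution $\Delta(s-p)^+$ is a Radon measure in $N$ by (9). By (7), so is $\Delta(s-p)^-$. Moreover $\varphi$ is differentiable outside a countable set.

The Lebesgue–Besicovitch differentiation theorem [14] therefore gives a Borel set $E'\subset E\cap\operatorname{supp}\mu$, with $\mu_\perp(E\setminus E')=0$, whose points $x$ have the following two properties. Write $B_r=B(x,r)$, $s=p(x)$ and $w=s-p$. First, as $r\to0$,

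$$\int_{B_r}(1+|H'_y|)=o(\mu(B_r)). \tag{16}$$

Second, if $\varphi$ is not differentiable at $s$, there are real numbers $\alpha^\pm$ such that

$$|\Delta w^\pm-\alpha^\pm\mu|(B_r)=o(\mu(B_r)). \tag{17}$$

Since $\Delta w=\mu+H'_y$, we then have $\alpha^+-\alpha^-=1$.

Fix $x\in E'$ and a blow-up $\mu_\infty$ as in (12). By Lemma 4, it suffices to show that $\operatorname{supp}\mu_\infty$ has dimension at most $n-1$. Put $\kappa:=\varphi'_-(s)>0$. We pass to subsequences freely.

*Step 2: blow-up of the state.* We have $v\ge0$ and $v(x)=0$, and $\Delta v$ is bounded. Harnack's inequality gives $\sup_{B_r}v\le Cr^2$. Hence

$$V_k:=r_k^{-2}v(x+r_k\cdot)\to V$$

in $C^1_{loc}(\mathbb R^n)$, and weakly in $W^{2,t}_{loc}$ for $1<t<\infty$. The limit satisfies

$$V\ge0,\qquad V(0)=0,\qquad\operatorname{supp}\mu_\infty\subset\{V=0\}.$$

As $x$ is a Lebesgue point of $p$, we may assume that for almost every $z$ the points $x_k=x+r_kz$ satisfy (8) for large $k$, and $p(x_k)\to s$. By (8), each limit point of $\Delta V_k(z)=F(x_k)$ is then a supergradient of $\varphi$ at $s$. In particular it is at most $\kappa$.

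If $\varphi$ is differentiable at $s$, it follows that $\Delta V=\kappa$ in $\mathbb R^n$. Then $V$ is a nonzero real analytic function, whose zero set has dimension at most $n-1$, and we are done. From now on we may assume (17).

*Step 3: blow-up of the costate.* Let $\bar w^\pm(r)$ be the mean of $w^\pm$ on $\partial B_r$, and let $c_n$ be the reciprocal of the area of the unit sphere. For almost all small $\rho<r$,

$$\bar w^\pm(r)-\bar w^\pm(\rho)=c_n\int_\rho^rt^{1-n}(\Delta w^\pm)(B_t)\,dt.$$

Since $x$ is a Lebesgue point, both means $\bar w^\pm(\rho)$ tend to zero along some sequence $\rho\to0$. Subtracting the two identities and using (16), we see that

$$m(r):=c_n\int_0^rt^{1-n}\mu(B_t)\,dt$$

is finite. Then (17) gives

$$\bar w^\pm(r)=(\alpha^\pm+o(1))\,m(r). \tag{18}$$

In particular $\alpha^-\ge0$ and $\alpha^+\ge1$. Define

$$a_k:=m(2r_k),\qquad\beta_k:=r_k^{2-n}\mu(B_{r_k})/a_k,\qquad W_k:=w(x+r_k\cdot)/a_k.$$

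Integration over $(r_k,2r_k)$ shows that $\beta_k$ is bounded. We may thus assume $\beta_k\to\beta\ge0$, and (16) yields

$$a_k/r_k^2\to\infty. \tag{19}$$

For each $R>2$, the boundedness of $\mu_k$ on balls gives

$$m(Rr_k)\le a_k+C_Rr_k^{2-n}\mu(B_{Rr_k})\le C'_Ra_k.$$

By (18), $W_k$ is bounded in $L^1_{loc}$. By (17), $\Delta W_k^\pm-\alpha^\pm\beta_k\mu_k$ tends to zero in total variation on bounded sets. Hence $W_k\to W$ in $L^1_{loc}$ and a.e., with

$$\Delta W^\pm=\alpha^\pm\beta\,\mu_\infty. \tag{20}$$

By (18), the mean of $W^+$ on $\{2<|z|<3\}$ is at least $1$. So $W^+\not\equiv0$.

For almost every $z$ with $W(z)>0$, we have $w(x_k)>0$ for large $k$, and $v(x_k)=o(w(x_k))$ by (19). Then (8) and concavity give

$$F(x_k)\ge\frac{\varphi(s)-\varphi(p(x_k))}{s-p(x_k)}-o(1)\ge\kappa-o(1).$$

Together with the upper bound of Step 2, this proves

$$\Delta V=\kappa\quad\text{a.e. on }\{W>0\}. \tag{21}$$

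*Step 4: the case $\alpha^-\beta>0$.* By (20), the function $Q:=\alpha^-W^+-\alpha^+W^-$ is harmonic in $\mathbb R^n$. It is nonzero because $Q^+=\alpha^-W^+$. On the open set $\{Q\ne0\}$, the function $W^+=Q^+/\alpha^-$ is harmonic, so $\mu_\infty$ vanishes there by (20). Thus $\operatorname{supp}\mu_\infty$ lies in $\{Q=0\}$, which has dimension at most $n-1$.

*Step 5: the case $\alpha^-\beta=0$.* Now $W^-$ is harmonic and nonnegative in $\mathbb R^n$, hence constant. It vanishes on $\{W>0\}$, so it is zero. Therefore $W\ge0$ and $\Delta W=\beta\mu_\infty$.

On each component of $\{V>0\}$, the function $W$ is harmonic, hence positive or identically zero. Let $D$ be the union of the components on which it is positive. Since $\Delta V=0$ a.e. on $\{V=0\}$, (21) shows that $W=0$ a.e. outside $D$.

Both $V$ and $\nabla V$ vanish on $\partial D$. If a continuous function of $W^{1,t}_{loc}$ vanishes on $\partial D$, its product with $1_D$ belongs to $W^{1,t}_{loc}$, and its gradient is multiplied by $1_D$. Applying this to $V$ and to its first derivatives, we find that $U:=1_DV$ is in $W^{2,t}_{loc}$ for all finite $t$, and

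$$\Delta U=\kappa1_D=\kappa1_{\{U>0\}}.$$

By Caffarelli's theorem, $\Sigma:=\mathbb R^n\setminus D=\{U=0\}$ is convex.

We have $\mu_\infty(D)=0$, because $V>0$ on $D$. If $\Sigma$ has interior points, then $W$ is nonnegative and not constant, so it is not harmonic and $\beta>0$. In that case $\mu_\infty=\Delta W/\beta$ vanishes in the interior of $\Sigma$. In all cases $\operatorname{supp}\mu_\infty$ lies in the boundary of the convex set $\Sigma$, which has dimension at most $n-1$. □

## 5 Proof of the main result

Start from any solution of (2)–(4), and apply Lemma 2 to each of the finitely many sets $\Gamma_b$. These are disjoint compact sets, so the modifications do not interfere. We obtain a solution satisfying (10) for every $b$. If $\varphi_b$ has at most one maximum point, then by Lemma 1 every solution already satisfies (10) on $\Gamma_b$. It remains to deduce (i)–(iii) from (10), in the normalization of Section 3.

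The polar set $P$ has zero Lebesgue measure and can be neglected in all three assertions. By (10), it is enough to consider the two sets

$$T:=\{x\in\Gamma\setminus P\ ;\ p(x)<\pi\}\qquad\text{and}\qquad Z_\pi,$$

where $Z_\pi$ is empty if $\pi$ is infinite.

No maximum point of $\varphi$ is less than $\pi$, so $T$ has zero Lebesgue measure by Lemma 1. On $T$ we have $\varphi'_-(p)\ge\varphi'_+(p)>0$. Proposition 2 therefore gives $\dim(\mu_\perp|_T)\le n-1\le d_n$.

By Lemma 3, the restriction of $(\theta+H'_y)\,dx+\mu_\perp$ to $Z_\pi$ is carried by a set of dimension at most $d_n$. As $d_n<n$, that set has zero Lebesgue measure. It follows that $\theta=-H'_y$ a.e. on $Z_\pi$, and that $\dim(\mu_\perp|_{Z_\pi})\le d_n$. This proves (i) and (ii).

Finally, under (6) the set $Z_\pi$ is also contained in the set $E$ of Proposition 2. Hence $\dim\mu_\perp\le n-1$, which is (iii). □
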